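# Hard Integer Programs of Polynomial Size for All Primitive Groups other than $A_n$ and $S_n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer programs in $n$ variables that are invariant under the alternating group $A_n$ are easy to solve. We prove a converse. For every primitive group $G$ of degree $n$ not containing $A_n$, the clique problem on $n^{c}$ vertices reduces to the feasibility of $G$-invariant 0/1 programs with polynomially many inequalities and no additional variables. The constants are absolute, the reduction is a circuit of polynomial size depending on $G$, and the proof uses the classification of finite simple groups. The same holds, with $c$ depending on $\varepsilon>0$, for every permutation group involving no alternating group of degree above $n^{1/2-\varepsilon}$. The exponent $1/2$ is sharp unless $\mathrm{NP}\subseteq\mathrm{P/poly}$: integer programs with polynomially many inequalities and symmetry group $S_a\wr S_a$ are solvable in polynomial time.

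## 1. Introduction

Herr and Bödi [8] showed that an integer program with symmetry group $A_n$ or $S_n$ can be solved by testing one point in each of at most $n$ layers; see also [1]. They raised the question of how the structure of the group affects the complexity. Their method was extended to products of symmetric groups in [9]. In [10] it was shown that, for every 2-homogeneous group, finitely many test points suffice up to translation. One may therefore hope that groups well below $A_n$ still make integer programs easy.

Negative results are known in special settings. The clique problem is NP-hard on circulant graphs [2], which concerns cyclic symmetry. Integer programming is undecidable for infinite systems with finitely many orbits under an infinite symmetric group [7]. Multiple transitivity is also an obstacle for linear programming hierarchies [6].

We show that $A_n$ and $S_n$ are the only primitive groups that remove NP-hardness, with respect to non-uniform polynomial reductions (Theorem 10). In particular, 3-transitivity does not suffice. More generally, a transitive group leaves the problem hard unless two alternating groups account for $n^{1-o(1)}$ of its degree (Theorem 12). Two alternating groups really can be handled if the number of inequalities is polynomial in the block size (Theorem 14). This gives a dichotomy for programs with polynomially many inequalities and transitive groups whose primitive components have degree at least $n^\varepsilon$ (Corollary 15).

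The difficulty is that every inequality has to be listed together with its whole orbit. For a large group, only very special inequalities have orbits of polynomial length. They inspect a few variables and a few sums, and they impose convex conditions on these sums. We overcome this by forcing configurations in which one sum determines the square of another.

## 2. Preliminaries

We consider integer programs
$$\max\ c^tx\quad\text{s.t.}\quad Ax\le b,\quad x\in\mathbb Z^\Omega ,$$
where $|\Omega|=n$, the data are integral, and all inequalities are listed. For $G\le\mathrm{Sym}(\Omega)$, such a program is a *$G$-program* if $G$ fixes $c$ and permutes the inequalities. In all hardness results $c=(1,\dots,1)^t$. We identify a 0/1 vector $x$ with its support $X$ and write $x(D)=|X\cap D|$.

**Definition.** The group $G$ *encodes* $t$ if there is a Boolean circuit of size $n^{O(1)}$, possibly depending on $G$, with the following behavior. Its input is a graph $F$ on $\{1,\dots,t\}$ and a number $1\le s\le t$. Its output is a 0/1 $G$-program with coefficients of absolute value $n^{O(1)}$ that excludes $x=0$ and is feasible if and only if $F$ has a clique of size $s$.

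Suppose that a class contains, for every $t$, a group of degree polynomial in $t$ that encodes $t$. Then feasibility is NP-hard for this class under non-uniform polynomial reductions, so it has no polynomial algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

**Convention.** Implied constants are absolute, and encoded numbers are rounded down. Every group encodes 1. Hence, in proving that $G$ encodes $T^{\Omega(1)}$, we may assume that $T$ is large.

## 3. Rules

We describe programs by implications. A *form* is an affine function of $x$ with polynomially bounded integer coefficients; denominators are cleared without comment.

**Lemma 1.** *Let $e_1,\dots,e_j,\ell$ be boundedly many forms. Suppose that, on the 0/1 points satisfying the constraints imposed so far, $e_i\ge0$ whenever $e_1=\dots=e_{i-1}=0$. On these points, the implication*
$$e_1=\dots=e_j=0\ \Longrightarrow\ \ell\ge0$$
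*is equivalent to one linear inequality with polynomially bounded coefficients.*

*Proof.* Use $\ell+\sum_i M^{j+1-i}e_i\ge0$ for a sufficiently large $M=n^{O(1)}$. The first non-zero $e_i$ dominates the remaining terms. ∎

We call the left side a *premise*. For instance, $D\subseteq X$ and $D\cap X=\emptyset$ are premises. To *forbid* a premise means to take $\ell=-1$.

A *rule* imposes such an implication for all choices of boundedly many auxiliary objects, each ranging over a set of polynomial size. Thus a premise may also assert the existence of boundedly many witnesses. A rule stated in terms preserved by $G$ yields a $G$-invariant system of polynomial size. In our constructions the clique instance only selects inequalities and right-hand sides, so the required circuits are evident.

**Remark 2.** If an integer quantity $\mu$ and its square are both given by forms, then so is $(\mu-v)^2$. The inequality $(\mu-v)^2+(\mu'-v')^2\ge1$ then excludes exactly one pair of values.

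The next lemma is the simplest use of this idea.

**Lemma 3.** *Let $G$ preserve a partition of $\Omega$ into at least $T$ blocks, and a refinement in which each block consists of at least $T$ cells of at least $T$ points each. If $T\ge t^2+t+1$, then $G$ encodes $t$.*

*Proof.* Put $R=t^2+1$. We impose the following rules on the cells $C$ and blocks $B$ that meet $X$:

- $R+1\le x(C)\le R+t$ and $R^2-t^2\le x(B)\le R^2-1$;
- any two such cells in one block contain equally many points of $X$.

If the occupied cells of $B$ contain $R+i$ points each, then $R+i$ divides $x(B)$. The only multiple of $R+i$ in the permitted interval is $R^2-i^2$. Hence the *label* $i$ of $B$ and its square are forms.

By Remark 2 we can require that distinct occupied blocks have distinct labels adjacent in $F$. The inequality $|X|>(s-1)R^2$ forces at least $s$ occupied blocks, and hence a clique.

Conversely, represent each vertex $i$ of an $s$-clique in its own block by $R-i$ cells with $R+i$ points each. Then $|X|\ge s(R^2-t^2)>(s-1)R^2$. ∎

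**Lemma 4.** *Let $B'\subset B$ be blocks of a transitive group $G$. Let $P$ be the group induced by the stabilizer of $B$ on the translates of $B'$ inside $B$. If $P$ encodes $t$, then so does $G$.*

*Proof.* Require that $X$ be non-empty, lie in one translate of $B$, and meet each translate of $B'$ at most once. Under the premise that a point of $gB$ lies in $X$, impose the $P$-program on the numbers $x(gB'')$, where $B''$ runs through the translates of $B'$ in $B$. The resulting inequalities depend only on $gB$. ∎

## 4. Small Bases

A *base* is a tuple of points whose pointwise stabilizer is trivial. If bases abound, we can place the graph on a set whose translates are easy to tell apart, in the spirit of the cyclic case [2].

**Lemma 5.** *Let $k$ be an absolute constant. If a uniformly random $k$-tuple is a base for $G$ with probability at least $1/2$, then $G$ encodes $t=\lfloor n^{1/4}/2\rfloor$.*

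*Proof.* We have $|G|\le n^k$. Put $w=6k+6$ and call a tuple *good* if it contains $w$ disjoint bases. For a suitable constant $J$, a random $J$-tuple is good with probability at least $1/2$.

Call an $i$-tuple *promising* if a random completion to length $J$ is good with probability at least $2^{-i-1}$. The empty tuple is promising, and promising $J$-tuples are good. For $i<J$, at least $2^{-i-2}n$ points extend a given promising $i$-tuple to a promising tuple.

Choose a sequence $Y$ of $2t$ independent uniform points. With probability tending to 1:

- the points are distinct;
- every promising tuple of length less than $J$ has a promising extension by one of the first $t$ points;
- no $g\in G$ maps $w$ points of $Y$ to other points of $Y$.

The second assertion follows from a union bound over $O(n^J)$ tuples. For the third, $w$ pairs $(y,gy)$ contain $w/3$ disjoint pairs, so the failure probability is at most $n^k(4t^2/n)^{w/3}\le1/n$.

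Fix such a $Y$. If a good tuple lies in $Y\cap gY$, then $g^{-1}$ moves fewer than $w$ of its points. It therefore fixes a base, and $g=1$. Consequently a good tuple lies in $gY$ for at most one $g$.

Place $F$ on the last $t$ points of $Y$, and join each of the first $t$ points to all other points of $Y$. Call this graph $F'$. Impose these rules:

- $|X|=t+s$.
- Every promising tuple in $X$ of length less than $J$ has a promising extension in $X$.
- Good $J$-tuples lying in no translate of $Y$ are forbidden.
- If $X$ contains a good $J$-tuple from $gY$, then $X\subseteq gY$ and $g^{-1}X$ contains no non-edge of $F'$.

A solution contains a good $J$-tuple, so it is a translate of a clique of $F'$ of size $t+s$. Conversely, the first $t$ points together with an $s$-clique of $F$ satisfy all rules. ∎

## 5. Rook Graphs

The *rook graph* of order $T$ is the line graph of $K_{T,T}$.

**Lemma 6.** *If $G$ preserves a graph $\Gamma$ on $\Omega$ that contains an induced rook graph of order $T$, then $G$ encodes $T^{\Omega(1)}$.*

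*Proof.* We first transform the clique instance into a 3-SAT formula with variables $1,\dots,p-1$, where $p=t^{O(1)}$.

Forbid induced copies of $K_{1,3}$ and of $K_4$ minus an edge in $X$. Then every neighborhood in $\Gamma[X]$ is a disjoint union of at most two cliques. Hence $\Gamma[X]$ is the line graph of a graph $H$ whose vertices of degree at least 2 are the maximal cliques of size at least 2.

Such a vertex is named by two adjacent points $u,u'\in X$, and its degree is the form $2+x(N(u)\cap N(u'))$. That a vertex has degree at least 6, or that it has precisely some given edges, at most five in number, is a premise. So we can forbid any bounded configuration in $H$ described in these terms.

Call a vertex of $H$ *big* if its degree is at least 6, and a *node* if its degree is 3, 4 or 5. A vertex of degree 2 is a *filler* if both neighbors are big, and a *link* if both are nodes. Put $\Delta=\sum_{i=-p}^p(i^2+5)$. We require:

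1. Every edge has an end that is a node or a filler.
2. Every node has exactly one big neighbor. It is adjacent to two links if its degree is 3 or 4, and to one link if its degree is 5. Its other neighbors are leaves.
3. Any three or fewer fillers have a common neighbor. All degrees are at most $\Delta$, and $|X|>2\Delta$.

Since a filler has only two neighbors, (3) implies that all fillers have a common neighbor. There are thus at most $\Delta$ fillers, and by (1) a node exists. By (2), the links arrange the nodes in paths and cycles.

For a node $a$, let $\rho(a)$ be the degree of its big neighbor minus 6. We further require:

4. If the two links at $a$ lead to $a'$ and $a''$, then $\rho(a')-2\rho(a)+\rho(a'')=2$. If $a$ has a single link, leading to $a'$, then $\rho(a)=p^2$ and $\rho(a')=(p-1)^2$.

Summation around a cycle shows that there are no cycles. Every path has $2p+1$ nodes. If we number them $-p,\dots,p$ in either direction, then node $i$ has $\rho=i^2$. If $a,a'$ are the nodes $i,i+1$, then
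$$Q_v(a,a'):=\rho(a)-v\bigl(\rho(a')-\rho(a)-1\bigr)+v^2=(i-v)^2 .$$

Read degree 4 as *true* and degree 3 as *false*. The last rule is:

5. Let a clause have the variables $v_1,v_2,v_3$. If $(a_j,a_j')$ are three linked pairs and the value of $a_j$ falsifies the $j$-th literal for each $j$, then $\sum_jQ_{v_j}(a_j,a_j')\ge1$.

In a solution, the nodes $1,\dots,p-1$ of any path therefore carry a satisfying assignment.

Conversely, given such an assignment, take one path and give both nodes $\pm v$ the value of variable $v$. Give node $i$ its own big neighbor, joined to one common hub through $i^2+5$ fillers. This graph satisfies (1)–(5). It is bipartite, with the nodes and fillers on one side, and has $O(p^3)$ vertices. Hence its line graph is an induced subgraph of a rook graph of order $O(p^3)$. ∎

### Finding Rook Graphs

We recall two families of primitive groups. For a non-abelian simple group $L$, the *diagonal action* with $r$ factors is on $L^r$ modulo simultaneous left multiplication. Its full group is generated by right multiplications, simultaneous automorphisms and coordinate permutations.

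For a classical group whose natural module $\mathbb F_q^e$ has large dimension, the *subspace actions* are those on [11, 14]:

- an orbit of subspaces, which in the presence of a form are totally singular, non-degenerate, or non-singular of dimension 1;
- nested or complementary pairs of subspaces of dimensions $r<e-r$, in the linear case;
- the quadratic forms of one type, for $\mathrm{Sp}_e(q)$ with $q$ even.

Passing to annihilators, we assume in the first case that the dimension $r$ is at most $e/2$.

**Lemma 7.** *Each of the following actions preserves a graph containing an induced rook graph of order $n^{\Omega(1)}$:*

*(a) the product action of $S_v\wr S_r$, where $v\ge5$ and $r\ge2$;*

*(b) a diagonal action with $r\ge4$ factors;*

*(c) $S_v$ on $r$-subsets, where $2\le r\le v/2$;*

*(d) $S_{ab}$ on partitions into $b\ge2$ parts of size $a\ge2$;*

*(e) for large $e$, a subspace action on subspaces of dimension $r\ge2$ or on pairs.*

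*Proof.* We use a metric space $C$ whose non-zero distances lie in an interval $(D/2,D]$. With the sum metric on $C\times C$, joining distinct points at distance at most $D$ gives a rook graph. So it suffices to embed $C\times C$ into $\Omega$, with $|C|=n^{\Omega(1)}$, such that an invariant distance restricts to a multiple of the sum metric.

For words of length $h$ over $\sigma$ letters, a Hamming ball of radius $h/2$ has at most $(2\sqrt\sigma)^h$ elements. A greedy choice from any set $W$ of words therefore gives a suitable $C$ with $|C|\ge|W|/(2\sqrt\sigma)^h$. If $W$ consists of all words and $\sigma\ge5$, this is $\sigma^{\Omega(h)}$.

(a) Take $\sigma=v$ and $h=\lfloor r/2\rfloor$.

(b) Use the least Hamming distance between representatives. Take $\sigma=|L|$ and $h=\lfloor r/4\rfloor$, and fill the remaining coordinates with 1. There are at least $r/2$ of these, so the given representatives attain the distance.

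(c) Put $h=\max(1,\lfloor r/10\rfloor)$ and $\sigma=\lfloor v/(4h)\rfloor$, so that $\sigma\ge5$ for large $n$. Choose one element from each of $2h$ disjoint sets of size $\sigma$, and add $r-2h$ fixed elements. The distance is $r$ minus the size of the intersection, and $n\le(ev/r)^r=\sigma^{O(h)}$.

(d) Let the distance be the least number of elements whose deletion makes two partitions equal. Keep $\lceil a/2\rceil$ elements of each part in place. Arrange the others in $j=\lfloor a/2\rfloor$ layers, each having one element in every part, and permute each layer. Every part keeps at least half of its elements, so the distance is the Hamming distance of the assignments.

If $b\ge200$, use two disjoint sets of $\sigma=\lfloor b/2\rfloor$ parts. Here $W$ consists of concatenations of $j$ permutations, so $h=j\sigma$ and $|W|\ge(\sigma/e)^h$. If $b<200$, use only two parts, group the layers in fives, and swap exactly one layer in each group. This gives $\sigma=5$ and $h=\lfloor j/10\rfloor$. In both cases we conclude with $n\le b^{ab}$.

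(e) Use the distance $\dim U/(U\cap\tilde U)$, summed over both members in the case of pairs. It is invariant under semilinear maps and dualities, and $n\le q^{O(re)}$.

For $u\le u'$ there are $q^{u'\lceil u/2\rceil}$ matrices of size $u\times u'$ whose pairwise differences have rank above $u/2$ [3]. Taking block diagonal pairs of such matrices, we see that it suffices to embed, with its rank metric, a space of matrices with at least two rows, at least two columns and $\Omega(re)$ entries.

In the linear case, replace $U$ by the graphs of the linear maps $f\colon U\to W$, where $W$ is a complement of $U$. The distance between the graphs of $f$ and $f'$ is the rank of $f-f'$.

If $U$ is non-degenerate, or totally singular with $r\le e/4$, do the same with a totally singular $W\le U^\perp$ such that $W\cap U=0$ and $\dim W\ge e/4-1$. The graphs are isometric to $U$, and hence lie in its orbit [11].

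If $U$ is totally singular with $r>e/4$, choose $U_1\oplus U_2\le U$ with $\dim U_i=\lfloor r/2\rfloor$. Choose a totally singular $U_1'\oplus U_2'$ dual to it and orthogonal to a complement of $U_1\oplus U_2$ in $U$. Extend $f\colon U_1\to U_2'$ by its negative adjoint $U_2\to U_1'$, and by zero on the complement. The graphs are totally singular and the ranks double. In particular all distances are even, so we stay in one orbit.

Finally, consider pairs $\{U,U'\}$ with $\dim U=r\ge2$. If they are complementary, or nested with $r\le e/4$, keep $U'$ and vary $U$ using $W=U'$ or a complement $W$ of $U$ in $U'$, respectively. If $U'=U\oplus R$ and $r>e/4$, take a complement $W$ of $U'$ and vary $U$ and $U\oplus R$ together.

For $r=1$, join two pairs if they share a member, and fix a subspace $V_1$ of dimension $\lfloor e/2\rfloor$. For nested pairs, combine the points of $V_1$ with the hyperplanes containing $V_1$. For complementary pairs, fix a hyperplane $V_0$ of $V_1$, and combine the points of $V_1\setminus V_0$ with the hyperplanes meeting $V_1$ in $V_0$. ∎

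## 6. Linear Geometries

Groups such as $\mathrm{AGL}(d,2)$ are multiply transitive, so they preserve no useful graph. For them, the squares will come from counting points on hyperplanes.

**Definition.** Let $G$ permute a set $\Omega$ of points of a projective space $P(V)$ over $\mathbb F_q$ by semilinear maps, where $|V|=n^{O(1)}$. A *chart* of dimension $d$ is a set $\Omega\cap P(U)$, with $\dim U=d+1$, that is either all of $P(U)$ or the complement of a hyperplane. An *atlas* is an invariant family of charts of the same dimension and kind such that a subset of $\Omega$ lies in a member whenever any three or fewer of its points do.

**Lemma 8.** *The group $\mathrm{AGL}(e,q)$ has an atlas of dimension at least $e/2-3$. For large $e$, so does every subspace action not covered by Lemma 7(e).*

*Proof.* For the affine and the linear groups, $\Omega$ itself is a chart. For singular points, take the maximal totally singular subspaces.

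For non-singular points, take $U=\langle v\rangle\oplus W$, where $\langle v\rangle\in\Omega$ and $W$ is a maximal totally singular subspace of $v^\perp$.

For quadratic forms polarizing to a symplectic form $B$, let $V$ be their span, which has dimension $e+1$. Take $U=\mathbb F_qQ+\{B(w,\cdot)^2:w\in W\}$, where $W$ is maximal totally singular for $Q\in\Omega$. The forms $Q+B(w,\cdot)^2$ with $w\in W$ have the same type as $Q$.

In the last two cases, any point of a chart can serve as its origin $v$ or $Q$. Given a set whose triples lie in charts, choose one of its points as the origin. Every other point then determines a unique singular vector $w$. These vectors are pairwise orthogonal, so they lie in one $W$. ∎

A chart is an affine or a projective space, and we speak of its *flats* in the usual sense. A set is a flat if it contains the span of any three of its points. We write $\sigma_i$ for the size of an $i$-dimensional flat; note that $\sigma_{i+1}\ge2\sigma_i$.

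A *cube* is a set of $2^{10}$ distinct points $\langle v_0+\sum_{i=1}^{10}\epsilon_iv_i\rangle$ with $\epsilon_i\in\{0,1\}$. Szemerédi's cube lemma [16] says that a subset of an abelian group of order $N$ containing no $2^{10}$ distinct elements of this form has $O(N^{1-1/1024})$ elements. Applied to representative vectors, it bounds a cube-free subset of a chart by $O(q^{(d+1)(1-1/1024)})$.

**Lemma 9.** *There is a constant $d_0$ such that a group with an atlas of dimension $d\ge d_0$ encodes $q^{\Omega(d)}$.*

*Proof.* Put
$$f=\lfloor d/2000\rfloor,\qquad \theta=\frac{q^f-1}{q-1},\qquad \alpha=2\theta^2q^f,\qquad \beta=\alpha(\alpha-1)/\kappa ,$$
where $\kappa=2$ for even $q$ and $\kappa=1$ otherwise. We show that $G$ encodes $\theta$. After adding $\theta-s$ universal vertices, the task is to find a $\theta$-clique in a graph $F$ whose vertices lie in $\{1,\dots,2\theta\}$.

*Step 1: a chart.* In this proof the support of the solution is called $Z$. We require that any three points of $Z$ lie in a member of the atlas. Then $Z$ lies in a chart $\mathcal A\subseteq P(U)$, and we put $X=\mathcal A\setminus Z$. We fix $|Z|$ so that
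$$|X|=\sigma_{d-4}-\sigma_{d-4-f}+\alpha+\beta+4\le\sigma_d/16 .$$

Every $u\in\mathcal A$ lies in the span of three points of $Z$. Indeed, choose at random three other points whose span contains $u$; each is uniform on $\mathcal A\setminus\{u\}$. Hence $u\in\mathcal A$ and $u\in X$ are premises.

Rules may also refer to boundedly many linear functionals on $V$. Finitely many witnesses certify that these are independent on $U$ and have a common zero in $\mathcal A$. In that case, a set defined by the functionals contains a known number of points of $\mathcal A$. So its number of points in $X$ is a form.

*Step 2: two flats.* We require:

> If a flat $E$ is spanned by at most nine cubes contained in $X$, then $E\setminus X$ is a flat, possibly empty.

This is a rule, since it can be checked on triples of points.

Consider such a flat $E$. The collineations of $E$ preserving $E\setminus X$ are transitive on $E\cap X$. Thus every point of $E\cap X$ lies in a cube in $X$.

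Moreover, every point of $E\setminus X$ lies in the span of three points of $E\cap X$. A line to a point of $E\cap X$ suffices, except in an affine space over $\mathbb F_2$. In that case $E\setminus X$ has codimension at least 2, because $E\cap X$ spans $E$, and we use a plane meeting $E\setminus X$ in a single point.

Let $S_0$ be the union of all flats spanned by at most three cubes in $X$. Any three points of $S_0$ lie in a flat $E$ as above, and we have just seen that $E\subseteq S_0$. Therefore $S_0$ and $S_1=S_0\setminus X$ are flats, and $Y=X\setminus S_0$ is cube-free.

For large $d$, both $|Y|$ and $\alpha+\beta+4$ are below $\sigma_{d-4-f}/20$. Comparing
$$|X|=|S_0|-|S_1|+|Y|$$
with the prescribed value gives first $\dim S_0=d-4$, then $\dim S_1=d-4-f$, and finally $|Y|=\alpha+\beta+4$. Let $U_0,U_1\le U$ be the subspaces spanned by $S_0,S_1$.

*Step 3: a frame.* Among the subspaces of codimension 4, $U_0$ alone contains the maximum number $\sigma_{d-4}-\sigma_{d-4-f}$ of points of $X$. So it is a premise that a linear map $\pi\colon U\to\mathbb F_q^4$ has kernel $U_0$.

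The *layer* of $\tau\in\mathbb F_q^4\setminus\{0\}$ consists of the points $\langle v\rangle$ with $\pi(v)=\tau$. We call $\pi$ a *frame* if $Y$ has

- exactly one point in each of the layers of $e_1,e_2,e_3,e_4$,
- at least two points in each of the layers of $e_1+e_2+e_3$ and $e_1+e_2+e_3+e_4$,
- and no further points.

Forbid seven occupied layers. A list of at most six layers as the occupied ones, specifying which hold a single point, is a premise. Forbid every list that cannot be brought into the above shape by a change of basis. Then a frame exists, and being a frame is a premise.

Given a frame, normalize the points of $Y$ so that their images are the vectors just listed. We obtain four vectors $o_1,\dots,o_4$, a set $P$ over $e_1+e_2+e_3$, and a set $A$ over $e_1+e_2+e_3+e_4$. Put $o=o_1+o_2+o_3$. We require for every frame:

- $|A|=\alpha$;
- the differences $a-a'$ of distinct elements of $A$ are distinct, apart from $a-a'=a'-a$ for even $q$;
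- all vectors $o+a-a'$ with $a\neq a'$ belong to $P$.

Since $|P|=\beta$, the set $P$ consists of exactly these vectors.

*Step 4: labels.* Call a functional $\lambda\ne0$ on $U$ *special* if it vanishes on $U_1$ and on $o_1,\dots,o_4$. Up to scalars there are $\theta$ special functionals, corresponding to the hyperplanes of $U_0/U_1\cong\mathbb F_q^f$. Being special is a premise, because vanishing on $U_1$ means that $Z$ has no point of $P(U_0)$ outside $\ker\lambda$.

For special $\lambda$, the numbers $n_\gamma=|\{a\in A:\lambda(a)=\gamma\}|$ are forms. Require them to be equal for all $\gamma\ne0$, and put $\mu=n_0$. The number of $p\in P$ with $\lambda(p)=0$ is also a form, and it equals
$$\frac1\kappa\Bigl(\sum_\gamma n_\gamma^2-\alpha\Bigr)=\frac1\kappa\Bigl(\mu^2+\frac{(\alpha-\mu)^2}{q-1}-\alpha\Bigr).$$
Hence $\mu^2$ is a form. Define the label of $\lambda$ as $(\mu-\alpha/q)/(q^f-q^{f-1})$.

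By Remark 2 we can require that every label is a vertex of $F$, and that non-proportional special functionals have distinct, adjacent labels. Every solution now yields a $\theta$-clique. All our rules are preserved by semilinear maps.

*Step 5: existence of a solution.* Let a $\theta$-clique be given. Choose a chart, flats $S_1\subset S_0$ of the dimensions above, and vectors $o_1,\dots,o_4$ spanning a complement of $U_0$. If the chart is the affine space $\{\varphi\ne0\}$, arrange that $\varphi$ takes the values $1,1,-1,1$ on these vectors, so that $\varphi(o)=1$.

Assign the vertices of the clique bijectively to the hyperplanes $H$ of $U_0/U_1$, and denote them by $g(H)$. Form a multiset on $U_0/U_1$ from $q\,g(H)$ copies of each $H$ and $2\theta^2-\sum_Hg(H)$ copies of the whole space. It has $\alpha$ elements and is invariant under non-zero scalars. Exactly
$$\alpha/q+g(H)(q^f-q^{f-1})$$
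of its elements lie in $H$.

Lift the elements one after another to vectors $u\in U_0$, and let $A$ consist of the vectors $a=o_1+\dots+o_4+u$. In the affine case, demand $\varphi(a)=1$. There are at least $q^{d-f-4}$ choices at each step, while the spans of at most 25 earlier vectors contain at most $q^{75f+75}$ vectors. So we can make any 26 elements of $A$ linearly independent.

Define $P$ as in Step 3. All points constructed lie in the chart. Let $X$ consist of these points and $S_0\setminus S_1$. The frames of $X$ differ only by a scalar and a permutation of $e_1,e_2,e_3$, so the rules of Steps 3 and 4 hold.

It remains to check Step 2. A cube with a point outside $S_0$ has at least 512 points outside $S_0$, since a non-zero affine function is non-zero on at least half of $\{0,1\}^{10}$.

On the other hand, the span of a cube has dimension at most 11. It contains at most 11 elements of $A$. The pairs $\{a,a'\}$ for which it contains $o+a-a'$ form a graph whose forests have at most 12 edges, so it contains at most $13\cdot12$ elements of $P$. Together with the four $o_i$, this makes at most 171 points of $Y$.

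Hence every cube in $X$ lies in $S_0$, and $E\setminus X=E\cap S_1$ is a flat. ∎

## 7. Primitive Actions

We need three results that rest on the classification of finite simple groups.

**(A)** An almost simple primitive group is an alternating or symmetric group acting on subsets or partitions, or a classical group in a subspace action, or else a random $k$-tuple is a base with probability tending to 1 as $|G|\to\infty$. Here $k$ is an absolute constant [14].

**(B)** In a primitive action of an almost simple group of Lie type over $\mathbb F_q$, a non-identity element fixes a fraction $O(q^{-1/2})$ of the points [12]. Apart from a list of exceptions, the bound is $4/(3q)$.

**(C)** Two random elements generate a finite simple group $L$ with probability tending to 1 as $|L|\to\infty$ [13].

**Theorem 10.** *Every primitive group $G$ of degree $n$ that does not contain $A_n$ encodes $n^{\Omega(1)}$.*

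*Proof.* A program invariant under a group is invariant under its subgroups. By the O'Nan–Scott theorem [4], we may therefore assume that $G$ is an affine general linear group, a group $S_v\wr S_r$ as in Lemma 7(a), a full diagonal group, or almost simple.

Lemmas 6 and 7 cover product actions, diagonal actions with at least four factors, and the actions on subsets and partitions. Affine groups and subspace actions of large dimension are covered by Lemmas 6–9.

In bounded dimension, $q$ is large and $|G|\le q^{O(1)}$. Non-identity elements fix a fraction $O(q^{-1/2})$ of the points; this is clear for affine groups and is (B) otherwise. By a union bound, a random tuple of suitable constant length is a base with probability at least $1/2$, and Lemma 5 applies. By (A), it also applies to the remaining almost simple groups.

We are left with diagonal actions with $r\in\{2,3\}$ factors. The stabilizer of the class of $(1,\dots,1)$ is $\mathrm{Aut}(L)\times S_r$. If $(\gamma,\pi)$ fixes the class of $\omega$, then
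$$\gamma(\omega_1^{-1}\omega_2)=\omega_{\pi(1)}^{-1}\omega_{\pi(2)} .$$
By (C), for two random points the elements $\omega_1^{-1}\omega_2$ generate $L$ with probability tending to 1. Then $\pi$ determines $\gamma$, and $\pi=1$ forces $\gamma=1$. So at most five non-identity elements fix our three points.

Each of these fixes a further random point with probability at most $3/4$. If $\pi$ swaps 1 and 2, this holds because an automorphism of a non-abelian group inverts at most three quarters of its elements. Otherwise, the two quotients in the displayed equation are independent and uniform. Ten further random points thus complete a base with probability at least $1-5(3/4)^{10}>0.7$, and Lemma 5 applies again. ∎

The rules of Lemma 9 are explicit, since the choices in Step 5 serve only to prove feasibility. For $\mathrm{AGL}(d,2)$ the reduction is therefore an ordinary polynomial one.

**Corollary 11.** *Feasibility of 0/1 programs with a 3-transitive symmetry group is strongly NP-complete.*

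This degree of transitivity is best possible, because every 4-transitive group of degree $n>24$ contains $A_n$ [4].

## 8. Transitive Actions

Let $G$ be transitive, and fix a maximal chain of blocks $\Omega=B_0\supset B_1\supset\dots\supset B_h$ with $|B_h|=1$. The stabilizer of $B_{i-1}$ induces a primitive group of degree $n_i=|B_{i-1}|/|B_i|$ on the translates of $B_i$ inside $B_{i-1}$. We call these groups the *components*. A component is a *giant* if it contains $A_{n_i}$.

**Definition.** The *defect* of the chain is $\delta=n/(ab)$, where $a$ and $b$ are the degrees of the two largest giant components. A missing giant counts as 1.

**Theorem 12.** *A transitive group with a maximal chain of blocks of defect $\delta$ encodes $\delta^{\Omega(1)}$.*

*Proof.* Put $T=\delta^{1/15}$. If a component of degree at least $T$ is not a giant, apply Theorem 10 and Lemma 4. If three components have degree at least $T$, apply Lemma 3.

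Otherwise, delete the at most two components of degree at least $T$, which are the largest giants. The others form at most three consecutive runs, and the product of their degrees is at least $\delta$. One run has product at least $T^5$ and all its factors below $T$. We cut off two consecutive pieces with products in $[T,T^2)$. This leaves a third piece with product at least $T$, and Lemma 3 applies. ∎

Recall that $G$ *involves* $A_v$ if $A_v$ is a quotient of a subgroup of $G$.

**Corollary 13.** *Let $\varepsilon>0$, and let $G\le S_n$ be any permutation group involving no $A_v$ with $v>n^{1/2-\varepsilon}$. Then $G$ encodes $n^{\Omega(\varepsilon)}$.*

*Proof.* If $G$ has at least $n^\varepsilon$ orbits, assign one orbit to each vertex of $F$. Allow at most one point in each of these orbits and none elsewhere, forbid pairs of points belonging to non-adjacent vertices, and require $|X|=s$.

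Otherwise some orbit has length at least $n^{1-\varepsilon}$, and hence defect at least $n^\varepsilon$. Set all other variables to zero and apply Theorem 12. ∎

### A Polynomial Algorithm for Two Giants

Let $S_a\wr S_b$ act on $b$ given blocks of size $a$. The following proof applies the midpoint argument of [8] to whole blocks; compare also [5].

**Theorem 14.** *For every fixed $k\ge1$, integer $(S_a\wr S_b)$-programs with at most $a^k$ inequalities can be solved in polynomial time.*

*Proof.* We claim that, on each block, an inequality has the same coefficient at all but at most $k$ positions. For bounded $a$ we achieve this by enlarging the constant $k$. For large $a$, a counterexample would allow us to split its coefficient values into two groups, each occurring more than $k$ times. Its orbit would then have at least $\binom a{k+1}>a^k$ members.

Suppose that two coordinates in one block differ by at least 2. Moving one unit from the larger to the smaller gives a point on the segment between $x$ and its image under their transposition. This preserves feasibility and the objective value. We may thus assume that block $i$ has $r_i$ entries $q_i+1$ and $a-r_i$ entries $q_i$, where $0\le r_i<a$.

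For a coefficient vector $\rho$ on a block, let $\phi_\rho(q,r)$ be $q$ times the sum of its entries, plus the sum of its $r$ largest entries. By symmetry, $x$ is feasible if and only if
$$\sum_{i=1}^b\phi_{\rho_i}(q_i,r_i)\le\gamma$$
for every inequality with coefficients $(\rho_1,\dots,\rho_b)$ and right-hand side $\gamma$.

Let the interval $k\le r\le a-k$ be one *kind*, and let every other value of $r$ be a kind of its own. There are at most $2k$ kinds. By the claim, each $\phi_\rho$ is affine in $(q,r)$ on each kind.

Among the feasible points with a given objective value, choose one minimizing $\sum_i(q_i^2+r_i^2)$. Suppose that two different pairs $(q_i,r_i)$ and $(q_j,r_j)$ have the same kind and are congruent modulo 2. Replace both by their midpoint. Each left-hand side becomes the average of its values at $x$ and at the point with the two blocks exchanged. Feasibility and the objective value are preserved, and the sum of squares decreases, a contradiction.

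Hence at most $8k$ different pairs occur. We enumerate their kinds and multiplicities, in polynomially many ways. Each choice leaves an integer program in at most $16k$ variables, which Lenstra's algorithm [15] solves in polynomial time. ∎

The group $S_a\wr S_a$ has degree $n=a^2$ and, for $a\ge4$, involves no $A_v$ with $v>\sqrt n$. So Corollary 13 fails for $\varepsilon=0$, in the sense that no power $n^c$ is encoded, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

### A Dichotomy

**Corollary 15.** *Fix $\varepsilon>0$. Let $G$ be transitive, with a maximal chain of blocks whose components all have degree at least $n^\varepsilon$. Then at least one of the following holds.*

*(i) $G$ has $b\ge1$ blocks of size $a\ge n^\varepsilon$, contains $(A_a)^b$, and induces at least $A_b$ on the blocks. For each fixed $k$, integer $G$-programs with at most $n^k$ inequalities are solvable in polynomial time, with exponent depending only on $k$ and $\varepsilon$.*

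*(ii) $G$ encodes $n^{\Omega(\varepsilon)}$.*

*Proof.* If there are three components, or one that is not a giant, then $\delta\ge n^\varepsilon$ and Theorem 12 gives (ii). A single giant gives the structure in (i) with $b=1$. So let $G$ have $b$ blocks of size $a$, with both components giants of large degree. Let $N$ be the kernel of the action on the blocks.

Suppose that $N=1$. Then a block stabilizer is $A_{b-1}$ or $S_{b-1}$, and it induces a giant of degree $a$. Thus $a=b-1$, and $\Omega$ is the set of ordered pairs of distinct blocks. Joining pairs with the same first or the same second entry gives an invariant graph with an induced rook graph of order $\lfloor b/2\rfloor$. Lemma 6 gives (ii).

Suppose that $N\ne1$. Then its derived subgroup $N'$ is a subdirect product in $(A_a)^b$. By Scott's lemma [4], it is a product of diagonal subgroups on the classes of a partition of the blocks. This partition is $G$-invariant, so by primitivity either $N'=(A_a)^b$ or $N'\cong A_a$. In the second case, join two points if they lie in one block or have the same stabilizer in $N'$. This is the line graph of $K_{a,b}$, and Lemma 6 gives (ii) again.

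It remains to prove the algorithmic claim in (i). For large $n$ we have $a!/2>n^k$, so each inequality has two equal coefficients in every block. Odd permutations of a block therefore act on it like even ones, and the program is invariant under $(S_a)^b$.

Similarly, if $b>1$, then in each inequality two blocks carry the same multiset of coefficients. So the program is invariant under $S_a\wr S_b$. We find the blocks by testing which transpositions are symmetries, taking a single block if all are. Theorem 14 now applies, since $n^k\le a^{\lceil k/\varepsilon\rceil}$. ∎

## 9. Conclusion

Among primitive groups, the algorithm of Herr and Bödi already covers every tractable case, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The hardness extends to approximation. If we impose each of our inequalities only under the premise that some variable equals 1, then $x=0$ becomes feasible, and it is hard to decide whether the optimal value is positive.

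For imprimitive groups, the number of orbits on 0/1 vectors does not decide the matter. The group $S_a\wr S_a$ has $\binom{2a}{a}$ such orbits, yet its programs with polynomially many inequalities are easy. A third level of polynomial size makes them hard.

We have not classified the transitive groups of defect $n^{o(1)}$ that have components of small degree. By Theorem 12, any further class of transitive groups with a polynomial algorithm must be sought among these, apart from degrees that occur too sparsely for a reduction to use.

## References

[1] R. Bödi, K. Herr, M. Joswig, *Algorithms for highly symmetric linear and integer programs*, Math. Program. 137 (2013), 65–90.

[2] B. Codenotti, I. Gerace, S. Vigna, *Hardness results and spectral techniques for combinatorial problems on circulant graphs*, Linear Algebra Appl. 285 (1998), 123–142.

[3] P. Delsarte, *Bilinear forms over a finite field, with applications to coding theory*, J. Combin. Theory Ser. A 25 (1978), 226–241.

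[4] J. D. Dixon, B. Mortimer, *Permutation Groups*, Springer, 1996.

[5] F. Eisenbrand, G. Shmonin, *Carathéodory bounds for integer cones*, Oper. Res. Lett. 34 (2006), 564–568.

[6] Y. Faenza, V. Verdugo, J. Verschae, M. Villagra, *Linear programming hierarchies collapse under symmetry*, arXiv:2511.07766.

[7] A. Ghosh, P. Hofman, S. Lasota, *Orbit-finite linear programming*, arXiv:2302.00802.

[8] K. Herr, R. Bödi, *Symmetries in integer programs*, arXiv:0908.3331.

[9] K. Herr, T. Rehn, A. Schürmann, *Exploiting symmetry in integer convex optimization using core points*, Oper. Res. Lett. 41 (2013), 298–304.

[10] K. Herr, T. Rehn, A. Schürmann, *On lattice-free orbit polytopes*, Discrete Comput. Geom. 53 (2015), 144–172.

[11] P. Kleidman, M. W. Liebeck, *The Subgroup Structure of the Finite Classical Groups*, Cambridge University Press, 1990.

[12] M. W. Liebeck, J. Saxl, *Minimal degrees of primitive permutation groups, with an application to monodromy groups of covers of Riemann surfaces*, Proc. London Math. Soc. 63 (1991), 266–314.

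[13] M. W. Liebeck, A. Shalev, *The probability of generating a finite simple group*, Geom. Dedicata 56 (1995), 103–113.

[14] M. W. Liebeck, A. Shalev, *Simple groups, permutation groups, and probability*, J. Amer. Math. Soc. 12 (1999), 497–520.

[15] H. W. Lenstra, Jr., *Integer programming with a fixed number of variables*, Math. Oper. Res. 8 (1983), 538–548.

[16] E. Szemerédi, *On sets of integers containing no four elements in arithmetic progression*, Acta Math. Acad. Sci. Hungar. 20 (1969), 89–104.
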